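# On the modes of a Gaussian mixture that are missed from its centroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual way to look for the modes of a Gaussian mixture is to run the mean-shift iteration from every centroid. This can miss modes, and we ask how much higher a missed mode can be than all those found. For isotropic components in $D$ dimensions, with any number of components and any variances, we prove that the worst ratio is $(\sqrt{15}/4+o(1))(4/3)^{D/2}$. For $M$ components with a common covariance the ratio never exceeds $\min\{(4/3)^{D/2},\sqrt M\}$, and both terms are nearly attained. For arbitrary covariances and $D\ge2$ its supremum is $M$.

We also determine all symmetric kernels in 1D for which no peak can be hidden from the centroids. None is three times continuously differentiable, and the Gaussian can hide $M-2$ of its $M$ modes. The Matérn kernel $(1+|x|)e^{-|x|}$ hides none, provided the widths differ by a factor of at most $\sqrt3$.

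**Keywords:** Mode finding, Gaussian mixtures, mean shift, weak maximum principle, Mehler kernel, kissing numbers.

## 1 Introduction

Carreira-Perpiñán (2000) proposed to find the modes of a Gaussian mixture by hill climbing from each centroid. Carreira-Perpiñán and Williams (2003a) compared this search with brute force on random isotropic mixtures in 2D. Failures were rare, and the missed modes always lay in very flat regions. It has since become known that even a homoscedastic mixture can have more modes than components, so some failures are unavoidable. But a count of modes does not say whether the missed ones matter. Can the search overlook a mode far higher than anything it returns? To our knowledge this has not been asked. We answer it with an asymptotically exact constant.

Section 2 states and proves the bound, and section 3 relates it to earlier work. Section 4 identifies the 1D kernels for which nothing is missed, and section 5 gives some applications.

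## 2 The bound

Let $p(\mathbf x)=\sum_{m=1}^M\pi_m\,p(\mathbf x|m)$, where $\pi_m>0$ and $\mathbf x|m\sim\mathcal N_D(\boldsymbol\mu_m,\boldsymbol\Sigma_m)$. The search iterates the map

$$\mathbf f(\mathbf x)=\Big(\sum_m p(m|\mathbf x)\boldsymbol\Sigma_m^{-1}\Big)^{-1}\sum_m p(m|\mathbf x)\boldsymbol\Sigma_m^{-1}\boldsymbol\mu_m \tag{1}$$

from every centroid $\boldsymbol\mu_m$. This is an EM step, so it never decreases $p$ (Carreira-Perpiñán and Williams, 2003a). Define the *loss* of the search as

$$R(p)\stackrel{\text{def}}{=}\frac{\max_{\mathbf x}p(\mathbf x)}{\max_m\lim_{j\to\infty}p(\mathbf f^{\,j}(\boldsymbol\mu_m))}\ \ge1 .$$

**Theorem 2.1.** *The loss is bounded as follows, where $a>0$ is an absolute constant.*

1. *(Isotropic mixtures.) Over all mixtures in $\mathbb R^D$ with $\boldsymbol\Sigma_m=\sigma_m^2\mathbf I$ and any number of components,*
$$\sup R(p)=\Big(\frac{\sqrt{15}}4+o(1)\Big)\Big(\frac43\Big)^{D/2}\qquad\text{as }D\to\infty .$$
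2. *(Homoscedastic mixtures.) If all $\boldsymbol\Sigma_m$ are equal, then $R(p)\le\min\{(4/3)^{D/2},\sqrt M\}$. For each $D$, some such mixture has $R(p)\ge a(4/3)^{D/2}/D$. For each $M\ge2$, some such mixture has $R(p)\ge a\sqrt{M/\log M}$.*
3. *(Arbitrary covariances.) For each $D\ge2$ and each $M$, $\sup R(p)=M$.*

*All the upper bounds hold even for the larger ratio $\max_{\mathbf x}p(\mathbf x)/\max_m p(\boldsymbol\mu_m)$.*

Thus, in the worst isotropic case, running the iteration to convergence is asymptotically no better than evaluating $p$ at the centroids.

For the upper bounds we put the origin at a global mode and write

$$\omega_m=p(m|\mathbf 0),\qquad T_{mn}=\frac{p(\boldsymbol\mu_m|n)}{p(\mathbf 0|n)},\qquad \beta=\max_m\frac{p(\boldsymbol\mu_m)}{p(\mathbf 0)},\qquad c=\Big(\frac34\Big)^{D/2}.$$

Then $R(p)\le1/\beta$, $\sum_m\omega_m=1$, and

$$\sum_n\omega_nT_{mn}=\frac{p(\boldsymbol\mu_m)}{p(\mathbf 0)}\le\beta\qquad\text{for all }m. \tag{2}$$

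For the lower bounds we exhibit a small ball around each centroid that $\mathbf f$ maps into itself. The normalisation of $p$ affects neither $\mathbf f$ nor $R$, so we ignore it there.

### 2.1 Necessity of the conditions on the covariances

We prove case 3. The upper bound follows from $p(\mathbf x)\le\sum_m\pi_mp(\boldsymbol\mu_m|m)\le\sum_mp(\boldsymbol\mu_m)$.

For the lower bound, take pairwise non-parallel unit vectors $\boldsymbol\theta_m$ and fix $\delta>0$. Let component $m$ have peak height 1, centroid $\delta\boldsymbol\theta_m$, variance 1 along $\boldsymbol\theta_m$, and variance $\sigma^2<1$ in the orthogonal directions. On the ball $\|\mathbf x-\boldsymbol\mu_m\|\le\sigma$, component $m$ is at least $e^{-1/2}$, while the others are exponentially small in $\sigma^{-2}$. Since $\mathbf I\preceq\boldsymbol\Sigma_n^{-1}\preceq\sigma^{-2}\mathbf I$, for small $\sigma$ we have

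$$\|\mathbf f(\mathbf x)-\boldsymbol\mu_m\|\le2\delta\sigma^{-2}\sum_{n\ne m}p(n|\mathbf x)\le\sigma$$

on that ball. So the heights found tend to 1 as $\sigma\to0$, whereas $p(\mathbf 0)=Me^{-\delta^2/2}$. Now let $\delta\to0$. □

### 2.2 The homoscedastic bounds hold for any dimension $D$

We use the formula of Mehler (1866). If $h_\alpha$ are the orthonormal Hermite polynomials for $\mathcal N_D(\mathbf 0,\mathbf I)$, then for complex $|\tau|<1$

$$(1-\tau^2)^{-D/2}\exp\frac{\tau\,\mathbf u^T\mathbf v-\tau^2(\|\mathbf u\|^2+\|\mathbf v\|^2)/2}{1-\tau^2}=\sum_{\alpha}\tau^{|\alpha|}h_\alpha(\mathbf u)h_\alpha(\mathbf v), \tag{3}$$

where the series converges absolutely and $h_0=1$.

After a linear change of variables, $\boldsymbol\Sigma_m=\mathbf I$ and $T_{mn}=\exp(\boldsymbol\mu_m^T\boldsymbol\mu_n-\|\boldsymbol\mu_m\|^2/2)$. Average (2) with weights $\omega_m$, and apply (3) with $\tau=\frac12$ at the points $\mathbf u_m=\sqrt{3/2}\,\boldsymbol\mu_m$:

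$$\beta\ge\sum_{m,n}\omega_m\omega_n\sqrt{T_{mn}T_{nm}}=c\sum_\alpha2^{-|\alpha|}\Big(\sum_m\omega_mh_\alpha(\mathbf u_m)\Big)^2\ge c .$$

For the second bound, note that $\sum_n\omega_n\boldsymbol\mu_n=\mathbf 0$ because the origin is stationary. Jensen's inequality in (2) then gives $\beta\ge e^{-\|\boldsymbol\mu_m\|^2/2}$. The single term $n=m$ gives $\beta\ge\omega_me^{\|\boldsymbol\mu_m\|^2/2}$. Multiplying, $\beta^2\ge\max_m\omega_m\ge1/M$. □

### 2.3 The Mehler kernel on the sphere

With unequal variances the preceding argument breaks down. A wide component contributes at the centroid of a narrow one but not conversely, so $\sqrt{T_{mn}T_{nm}}$ can be negligible. We therefore treat the directions of the centroids and their distances separately. Assume $D\ge2$. In sections 2.3–2.5, all estimates as $D\to\infty$ are uniform in the mixture.

In (3), put $\mathbf u=\sqrt D\,\boldsymbol\theta$ and $\mathbf v=\sqrt D\,\boldsymbol\theta'$ for unit vectors with $\boldsymbol\theta^T\boldsymbol\theta'=t$. This gives

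$$G(\tau,t)\stackrel{\text{def}}{=}(1-\tau^2)^{-D/2}\exp\frac{D(\tau t-\tau^2)}{1-\tau^2}=\sum_{N\ge0}\tau^NH_N(t),$$

where $H_0=1$ and each $H_N(\boldsymbol\theta^T\boldsymbol\theta')$ is a positive semidefinite kernel.

A bar will denote the average over uniformly distributed $\boldsymbol\theta$. We have $\bar H_N\ge0$. Also $H_N-\bar H_N$ is positive semidefinite: test $H_N$ on a signed measure minus the uniform measure of the same total mass.

For fixed $\tau\in[0,1)$,

$$\bar G(\tau)\to(1-\tau^4)^{-1/2}. \tag{4}$$

Indeed, $t$ has density $(1+o(1))\sqrt{D/2\pi}\,(1-t^2)^{(D-3)/2}$. The concave function $D^{-1}\log G(\tau,t)+\frac12\log(1-t^2)$ does not depend on $D$. It attains its maximum 0 at $t=\tau$, with second derivative $-(1+\tau^2)/(1-\tau^2)^2$. Laplace's method gives (4).

For $\kappa>0$, let $\tau(\kappa)\in(0,1)$ solve $D\tau/(1-\tau^2)=\kappa$. Put $\kappa_0=2D/3$, so that $\tau(\kappa_0)=\frac12$. Substitution gives

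$$e^{\kappa(t-1/2)}=c\,e^{J(\kappa)}G(\tau(\kappa),t),\qquad J(\kappa)=\max_{0\le\tau<1}\Big\{\kappa\big(\tau-\tfrac12\big)+\frac D2\log\frac{1-\tau^2}{3/4}\Big\}, \tag{5}$$

the maximum being attained at $\tau(\kappa)$. At $\tau=\frac12+y$ with $|y|\le\frac14$, Taylor's theorem shows that the expression in braces is at least $(\kappa-\kappa_0)y-5Dy^2$. Hence

$$J(\kappa)\ge\min\Big\{\frac{(\kappa-\kappa_0)^2}{20D},\ \frac{|\kappa-\kappa_0|}8\Big\}\ge0. \tag{6}$$

### 2.4 Only components about $\sqrt{2D/3}$ standard deviations away matter

Consider an isotropic mixture. If a centroid lies at the origin then $\beta=1$, so assume that none does. Write $\boldsymbol\mu_m=r_m\boldsymbol\theta_m$ with $\|\boldsymbol\theta_m\|=1$, and put $t_{mn}=\boldsymbol\theta_m^T\boldsymbol\theta_n$ and $\kappa_m=r_m^2/\sigma_m^2$. Then

$$\log T_{mn}=\kappa_n\big(\rho\,t_{mn}-\rho^2/2\big),\qquad\rho=r_m/r_n. \tag{7}$$

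Let $w=\sqrt D\log D$ and $\mathcal C=\{n:|\kappa_n-\kappa_0|\le w\}$.

**Lemma 2.2.** $\sum_{n\notin\mathcal C}\omega_n=o(\beta/c)$.

*Proof.* Number the components so that $r_1$ is smallest. If $\kappa_nr_1\le r_n$, then $T_{1n}\ge e^{-3/2}$ by (7). By (2), these components have total weight at most $e^{3/2}\beta=o(\beta/c)$.

Every other component has $k=\lfloor\kappa_n\rfloor\ge1$ and $0\le\log(r_n/r_1)<k$. For each $k$, divide these components into $k^2$ cells by cutting the range of $\log(r_n/r_1)$ into intervals of length $1/k$. If $m,n$ share a cell and $r_m\le r_n$, then, writing $t=t_{mn}$,

$$\rho t-\rho^2/2-(t-\tfrac12)=(1-\rho)\Big(\frac{1+\rho}2-t\Big)\ge-\frac{(1-\rho)^2}{2}\ge-\frac1{2k}.$$

Therefore $T_{mn}\ge e^{-3}e^{k(t-1/2)}$. If the cell has weight $\Omega$, then (2), (5) and the expansion of $G$ give

$$2\beta\Omega\ge\sum_{m,n\in\text{cell}}\omega_m\omega_n(T_{mn}+T_{nm})\ge e^{-3}c\,e^{J(k)}\Omega^2 .$$

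The remaining weight outside $\mathcal C$ is thus at most $2e^3(\beta/c)\sum k^2e^{-J(k)}$, summed over $|k-\kappa_0|\ge w-1$. By (6), this sum tends to 0. □

### 2.5 The isotropic upper bound

The distances $r_m$ of the components in $\mathcal C$ are still unrestricted. We build a single kernel that handles all distances at once. First we damp the Mehler series, which lets us change $\tau$ at a small cost. Put $s=D^{-3/5}$ and

$$\tilde G(\tau,t)=\sum_{N\ge0}e^{-s^2N^2/2}\,\tau^NH_N(t).$$

**Lemma 2.3.** *Uniformly in $\tau,\tau'\in(0,\frac34]$ and $t\in[-1,1]$, with $\xi=\log(\tau'/\tau)$,*
$$|\tilde G(\tau,t)|\le(1+o(1))\,e^{\xi^2/2s^2}\,G(\tau',t).$$

*Proof.* Let $Z\sim\mathcal N(0,1)$. Completing the square gives $e^{-s^2N^2/2}\tau^N=e^{\xi^2/2s^2}(\tau')^N\,\mathrm E\,e^{iZ(sN+\xi/s)}$. Hence

$$\tilde G(\tau,t)=e^{\xi^2/2s^2}\,\mathrm E\big\{e^{iZ\xi/s}\,G(\tau'e^{isZ},t)\big\}.$$

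The function $\phi\mapsto D^{-1}\log|G(\tau'e^{i\phi},t)|$ is even, and its second derivative is bounded by an absolute constant $2C$. So $|G(\tau'e^{isZ},t)|\le G(\tau',t)e^{CDs^2Z^2}$. Finally, $\mathrm E\,e^{CDs^2Z^2}\to1$ because $Ds^2\to0$. □

For $m,n\in\mathcal C$ define

$$\tau_m=\tau(\kappa_m),\qquad\rho_{mn}=\min\Big\{\frac{r_m}{r_n},\frac{r_n}{r_m}\Big\},\qquad\tau_{mn}=\rho_{mn}\sqrt{\tau_m\tau_n},$$
$$g_{mn}=\frac2{1+\rho_{mn}^2},\qquad Q_{mn}=g_{mn}\,\tilde G(\tau_{mn},t_{mn}).$$

Note that $\tau_m=\frac12+O(w/D)$ and $1\le g_{mn}\le2$.

**Lemma 2.4.** *For large $D$ and all $m,n\in\mathcal C$,*
$$c\,Q_{mn}\le(1+o(1))\frac{T_{mn}+T_{nm}}2+e^{-D/4}.$$

*Proof.* By symmetry, assume $r_m\le r_n$. Write $\rho=\rho_{mn}$, $t=t_{mn}$ and $\varepsilon=1-\rho^2$.

*Similar distances: $\varepsilon\le D^{-7/10}$.* Let $\bar\kappa=(\kappa_m+\kappa_n)/2$. By (7),

$$\log\sqrt{T_{mn}T_{nm}}=\frac{\kappa_n\rho+\kappa_m\rho^{-1}}2\,t-\frac{\kappa_n\rho^2+\kappa_m\rho^{-2}}4=\bar\kappa\big(t-\tfrac12\big)+O(w\varepsilon+D\varepsilon^2),$$

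and the error is $o(1)$. Apply lemma 2.3 with $\tau=\tau_{mn}$ and $\tau'=\tau(\bar\kappa)$. Since $\log\tau(\kappa)$ is a fixed smooth function of $\kappa/D$, we have $\xi=O(\varepsilon+w^2/D^2)=o(s)$. Also $g_{mn}=1+o(1)$. By (5) and (6),

$$c\,Q_{mn}\le(1+o(1))\,e^{\bar\kappa(t-1/2)}=(1+o(1))\sqrt{T_{mn}T_{nm}},$$

which suffices.

*Different distances: $\varepsilon>D^{-7/10}$.* Apply lemma 2.3 with $\tau=\tau_{mn}$ and $\tau'=\rho\tau_n$. Now $\xi=O(w/D)$, so the cost is a factor $\exp O(D^{1/5}\log^2D)$. Put

$$\lambda=\frac{1-\tau_n^2}{1-\rho^2\tau_n^2}\in(0,1).$$

Then $1-\lambda\ge\tau_n^2\varepsilon\ge\varepsilon/5$ and $1-\lambda\rho^2=(1-\lambda)/\tau_n^2$. From the definitions of $G$ and $J$,

$$\begin{aligned}\log\big(cG(\rho\tau_n,t)\big)&=\lambda\log T_{mn}+\tfrac D2\log\lambda-J(\kappa_n)+\kappa_n\big(\tau_n-\tfrac12\big)(1-\lambda\rho^2)\\&\le\lambda\log T_{mn}-(1-\lambda)\big(D/2-O(w)\big)\\&\le\big[\lambda\log T_{mn}+(1-\lambda)(-D/4)\big]-\varepsilon D/25 .\end{aligned}$$

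Thus $cG(\rho\tau_n,t)\le e^{-D^{3/10}/25}(T_{mn}+e^{-D/4})$. The first factor outweighs both the cost above and $g_{mn}$, so $c\,Q_{mn}\le o(1)(T_{mn}+e^{-D/4})$. □

**Lemma 2.5.** *With $\Omega=\sum_{n\in\mathcal C}\omega_n$,*
$$\sum_{m,n\in\mathcal C}\omega_m\omega_nQ_{mn}\ge\Big(\frac4{\sqrt{15}}-o(1)\Big)\Omega^2.$$

*Proof.* With $d=\log r_m-\log r_n$, we have $\rho_{mn}=e^{-|d|}$ and $g_{mn}\rho_{mn}=1/\cosh d$. Both are characteristic functions of $d$, so both matrices are positive semidefinite. By the Schur product theorem, for $N\ge1$ so is

$$g_{mn}\tau_{mn}^N\big(H_N(t_{mn})-\bar H_N\big)=(g_{mn}\rho_{mn})\,\rho_{mn}^{N-1}(\tau_m\tau_n)^{N/2}\big(H_N(t_{mn})-\bar H_N\big).$$

For $N=0$ the left side vanishes. Therefore

$$\sum_{m,n\in\mathcal C}\omega_m\omega_nQ_{mn}\ge\sum_{m,n\in\mathcal C}\omega_m\omega_n\,g_{mn}\sum_Ne^{-s^2N^2/2}\tau_{mn}^N\bar H_N .$$

For large $D$ we have $\tau_{mn}\le\frac35$. Removing the damping changes the inner sum by at most $\frac{s^2}2\sum_NN^2(\frac35)^N\bar H_N=O(s^2\bar G(\frac34))=o(1)$. The convergence in (4) is uniform on $[0,\frac35]$, since $\bar G$ is monotone and its limit is continuous. So the inner sum is $(1-\rho_{mn}^4/16)^{-1/2}+o(1)$.

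Finally, with $\varepsilon=1-\rho_{mn}^2$, we have $g_{mn}^2\ge1+\varepsilon\ge(16-\rho_{mn}^4)/15$. That is, $g_{mn}(1-\rho_{mn}^4/16)^{-1/2}\ge4/\sqrt{15}$. □

Lemmas 2.4 and 2.5, together with (2), give

$$c\Big(\frac4{\sqrt{15}}-o(1)\Big)\Omega^2\le(1+o(1))\beta\Omega+e^{-D/4}\Omega^2 .$$

Since $e^{-D/4}=o(c)$, we obtain $\Omega\le(\sqrt{15}/4+o(1))\beta/c$. Adding lemma 2.2 yields $1\le(\sqrt{15}/4+o(1))\beta/c$. This is the upper bound in case 1. □

### 2.6 Hill climbing does not improve the worst case

*Isotropic mixtures.* Let $p_0$ have equally weighted unit-variance components, with distinct centroids on the sphere of radius $\sqrt{\kappa_0}$ about the origin. Let the centroids become uniformly distributed. By (5), $p_0(\boldsymbol\mu_m)/p_0(\mathbf 0)$ then tends to $c\,\bar G(\frac12)$, uniformly in $m$. Given $\eta>0$, fix $p_0$ with all these ratios at most $(1+\eta)c\,\bar G(\frac12)$.

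At each $\boldsymbol\mu_m$, add a component of variance $\sigma^2$ and peak height $\eta\,p_0(\boldsymbol\mu_m)$. By (1), $\mathbf f(\mathbf x)$ averages the centroids with weights proportional to $\pi_np(\mathbf x|n)/\sigma_n^2$. On the ball $\|\mathbf x-\boldsymbol\mu_m\|\le\sigma$, the new component has weight of order $\sigma^{-2}$, and the other weights stay bounded as $\sigma\to0$. Thus $\|\mathbf f(\mathbf x)-\boldsymbol\mu_m\|=O(\sigma^2)$, and the ball is invariant for small $\sigma$.

On that ball $p\le(1+\eta)p_0(\boldsymbol\mu_m)+o(1)$, whereas $p(\mathbf 0)\ge p_0(\mathbf 0)$. Letting $\sigma\to0$ and then $\eta\to0$ gives

$$\sup R\ge\frac1{c\,\bar G(\frac12)} .$$

By (4), this completes case 1. □

*Homoscedastic mixtures.* Take unit-variance components of peak height 1, with centroids on a sphere of radius $r\ge1$ about the origin. Suppose that

$$S_m\stackrel{\text{def}}{=}\sum_{n\ne m}e^{-\|\boldsymbol\mu_n-\boldsymbol\mu_m\|^2/2}\le\frac1{4er^2}\qquad\text{for all }m. \tag{8}$$

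If $\|\mathbf x-\boldsymbol\mu_m\|\le1/(2r)$, then $\sum_{n\ne m}p(\mathbf x|n)/p(\mathbf x|m)\le eS_m\le1/(4r^2)$. Hence $\|\mathbf f(\mathbf x)-\boldsymbol\mu_m\|\le1/(2r)$ and $p(\mathbf x)\le\frac54$. Comparing with $p(\mathbf 0)$,

$$R(p)\ge\tfrac45Me^{-r^2/2}.$$

For the bound in $D\ge2$, we use random coding with deletion. Take $r^2=\kappa_0$. For independent uniform centroids, each term of $S_m$ has mean $q=e^{-\kappa_0/2}c\,\bar G(\frac12)$. Draw $\lceil1/(8e\kappa_0q)\rceil$ centroids. By Markov's inequality, in some outcome at least half satisfy (8). Delete the rest. Then $R(p)\ge1/(20e\kappa_0c\,\bar G(\frac12))$, and $\bar G(\frac12)$ is bounded by (4).

For the bound in $M$, take $D=M$, orthogonal centroids and $e^{r^2}=22M\log M$. Then (8) holds for large $M$, and $R(p)\ge\frac45\sqrt{M/(22\log M)}$. Small $M$ and $D=1$ are covered by $R\ge1$. This completes case 2. □

## 3 Related approaches

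Three lines of earlier work bear on theorem 2.1.

### 3.1 Potential theory and kissing numbers

The closest earlier result we know is the weak maximum principle of Ugaheri (1950). For a radially nonincreasing kernel, it bounds a potential by a constant, depending only on $D$, times its supremum on the support of the measure.

The classical cone argument runs as follows. Select the centroid nearest to $\mathbf x$, discard those within $60^\circ$ of it as seen from $\mathbf x$, and repeat. Each discarded centroid is at least as close to the selected one as to $\mathbf x$. The number selected is at most the kissing number $k_D$, so $p(\mathbf x)\le k_D\max_mp(\boldsymbol\mu_m)$.

Upper bounds on $k_D$, such as $2^{(0.401+o(1))D}$ (Kabatiansky and Levenshtein, 1978), are exponentially larger than our $2^{0.2075\ldots D}$. No improvement of them could yield theorem 2.1, because $k_D$ is at least a constant times $D^{3/2}(4/3)^{D/2}$ (Jenssen et al., 2018).

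For other kernels the kissing number is essentially the right answer. Take the Epanechnikov kernel $(1-\|\mathbf x\|^2)_+$, centred at $k_D$ unit vectors $\boldsymbol\theta_m$ whose mutual distances are at least 1. Each centroid has height 1 and is fixed by the mean shift, which averages over the open unit ball. By the Paley–Zygmund inequality, some unit vector $\mathbf e$ has $\mathbf e^T\boldsymbol\theta_m\ge1/(2\sqrt D)$ for at least $\frac3{32}$ of the centroids. The height at $\mathbf e/(2\sqrt D)$ is then at least $3k_D/(128D)$.

Bounding a pair energy by a positive semidefinite minorant is the method of Delsarte et al. (1977). The random construction in section 2.6 follows the classical lower bounds for spherical codes (Shannon, 1959). What section 2.5 adds is a minorant that is asymptotically exact over all distances and variances at once.

### 3.2 Counting modes

A 1D Gaussian mixture has at most $M$ modes (Silverman, 1981; Carreira-Perpiñán and Williams, 2003a). The same holds for Student-$t$ components with common degrees of freedom, by the results of Duan (2026) and Oliveira (2026) on point charges. In 2D, Duistermaat's triangle has three components and four modes (Carreira-Perpiñán and Williams, 2003b), which is the maximum for three homoscedastic components (Okahara and Kobayashi, 2026). Edelsbrunner et al. (2013) analysed the extra mode of the regular simplex, the configuration used in our last example. These works concern the number and persistence of modes, rather than the height attained by a search.

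### 3.3 Algorithms for the global mode

Lee et al. (2021) and Luo et al. (2023) approximate the global mode of a kernel density estimate by dimensionality reduction followed by exhaustive or algebraic search. In high dimension their algorithms take quasi-polynomial time. They treat mean shift on its own as a heuristic, and use the fact that a data point attains at least $1/M$ of the maximum. For the Gaussian kernel, case 2 improves this to $1/\sqrt M$ for the best data point. It also shows that iterating cannot improve the exponent.

## 4 Kernels for which all the modes are found

We now take $D=1$ and ask when nothing is missed at all.

### 4.1 The Gaussian kernel fails even for $D=1$

Although the modes cannot outnumber the centroids here, almost all of them can be unreachable. The construction uses moment matching by Gaussian quadrature, a standard device for mixtures (Lindsay, 1989).

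**Theorem 4.1.** *For every $M\ge3$, some homoscedastic 1D mixture of $M$ Gaussians has $M$ modes, of which the search misses $M-2$.*

*Proof.* With unit variances, $p(x)/p(0)=e^{-x^2/2}\sum_m\omega_me^{\mu_mx}$, where $\omega_m=p(m|0)$ can be any positive probability vector. Hence $\log(p(x)/p(0))=\sum_{j\ge1}d_jx^j/j!$ near 0. Here $d_j$ is the $j$th cumulant of $\nu=\sum_m\omega_m\delta_{\mu_m}$ minus that of $\mathcal N(0,1)$.

If $\nu$ is the $M$-point Gauss–Hermite rule, then $d_1=\dots=d_{2M-1}=0$ and $d_{2M}=-M!$. Near this rule, $d_1,\dots,d_{2M-1}$ are local coordinates for $\nu$, because the Jacobian of the moments is a nonsingular confluent Vandermonde matrix.

Choose $y_1<\dots<y_{2M-2}<0<y_{2M-1}$ with sum zero. Define $P$ by

$$P(0)=0,\qquad P'(y)=-\frac{M!}{(2M-1)!}\prod_i(y-y_i).$$

For small $\delta>0$, choose $\nu$ with $d_j=\delta^{2M-j}P^{(j)}(0)$ for $j<2M$. Then $\delta^{-2M}\log(p(\delta y)/p(0))\to P(y)$ locally uniformly, together with its derivatives. So $p$ has stationary points $x_i=\delta(y_i+o(1))$, and the $M$ of odd index are modes.

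Since $P^{(2M-1)}(0)=0$, all the prescribed $d_j$ are $O(\delta^2)$. The centroids are therefore within $O(\delta^2)$ of the Hermite nodes, and none lies in $[x_2,x_{2M-2}]$. The map $f$ fixes both endpoints of this interval, and it is nondecreasing because $f'$ is a posterior variance. So no orbit from a centroid enters the interior, which contains $M-2$ modes. □

### 4.2 Characterisation of the kernels

Let $K$ be an even continuous density, nonincreasing on $[0,\infty)$, and write $K_\sigma(x)=K(x/\sigma)/\sigma$. Fix a nonempty set $\mathcal S\subset(0,\infty)$ of allowed widths, and consider all finite mixtures $p(x)=\sum_m\pi_mK_{\sigma_m}(x-\mu_m)$ with $\sigma_m\in\mathcal S$.

We say that $p$ has a *hidden peak* if there are $x_1<\dots<x_5$, with no centroid in $[x_1,x_5]$, such that

$$p(x_1)>p(x_2)<p(x_3)>p(x_4)<p(x_5).$$

No uphill path from a centroid can then reach the maximum of $p$ on $[x_2,x_4]$.

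**Theorem 4.2.** *No mixture with widths in $\mathcal S$ has a hidden peak if and only if there is an $\ell\ge0$ such that*

$$K-(\ell/\sigma)^2K''\quad\text{is convex on }(0,\infty)\text{ for every }\sigma\in\mathcal S. \tag{9}$$

*Derivatives are taken in the sense of distributions.*

*Proof.* Condition (9) says that each $K_\sigma-\ell^2K_\sigma''$ is convex on $(0,\infty)$.

Suppose it holds and $p$ has a hidden peak. Then $p-\ell^2p''$ is convex on a neighbourhood of $[x_1,x_5]$. For $\ell=0$ this is already a contradiction. For $\ell>0$, it shows that $u=p''$ is continuous there and satisfies $\ell^2u''\le u$.

Let $b$ and $d$ minimise $p$ on $[x_1,x_3]$ and $[x_3,x_5]$, respectively. Both are interior minima, so $u(b),u(d)\ge0$. On a maximal subinterval of $(b,d)$ where $u<0$, the function $u$ would be concave and vanish at both ends, which is impossible. So $p$ is convex on $[b,d]$. This contradicts $p(x_3)>\max\{p(b),p(d)\}$.

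Conversely, suppose no mixture has a hidden peak. Fix $h>0$ and write $\Delta F(y)=F(y+h)-2F(y)+F(y-h)$. For $\sigma\in\mathcal S$ and $y>2h$, the even function $F(x)=K_\sigma(x-y)+K_\sigma(x+y)$ gives the vector

$$\big(F(0)-F(h),\ F(2h)-F(h)\big)=\big(-\Delta K_\sigma(y),\ \Delta^2K_\sigma(y)+3\Delta K_\sigma(y)\big).$$

A positive combination of these vectors with both coordinates positive would give a hidden peak at $-2h,-h,0,h,2h$. So the convex cone they generate can be separated from the open positive quadrant. After rescaling, we obtain $A_h\ge0$ and $B_h$, with $A_h^2+B_h^2=1$, such that

$$A_hh^{-4}\Delta^2K_\sigma(y)+B_hh^{-2}\Delta K_\sigma(y)\le0\qquad\text{for all }\sigma\in\mathcal S,\ y>2h.$$

Let $h\to0$ along a sequence on which $(A_h,B_h)\to(A,B)$. Then every $AK_\sigma''+BK_\sigma$ is concave on $(0,\infty)$.

It remains to show that $B<0$, for then $\ell^2=-A/B$ works. Suppose $B\ge0$. Let $k$ be the convolution of $K_\sigma$ with a smooth density supported in $[-\eta,\eta]$. On $(\eta,\infty)$, the function $Ak''+Bk$ is concave and tends to 0, so it is nonpositive. If $A=0$, this gives $k\le0$. If $A>0$, it makes $k$ concave, and again $k\le0$. Letting $\eta\to0$ gives $K=0$, a contradiction. □

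### 4.3 Particular cases

**Corollary 4.3.** *Every such kernel of class $C^3$ has an equal-width mixture with a hidden peak.*

*Proof.* Otherwise $u=K-\ell^2K''$ is convex on $(0,\infty)$ for some $\ell$. It is even and $C^1$, so $u'(0)=0$ and $u$ is nondecreasing on $(0,\infty)$. Its smoothed versions tend to 0 at infinity, so $u\equiv0$. Then $K=\ell^2K''$ on $\mathbb R$, which no density satisfies. □

This covers the Cauchy, Student-$t$ and logistic kernels. The smoothness threshold is sharp, as the following $C^2$ kernel shows.

**Corollary 4.4.** *For the Matérn kernel $K(x)=\frac14(1+|x|)e^{-|x|}$, hidden peaks are impossible if and only if $\sup\mathcal S\le\sqrt3\inf\mathcal S$. If all widths equal $\sigma$, the mean-shift iteration*

$$x\leftarrow f(x)=\frac{\sum_m\pi_me^{-|x-\mu_m|/\sigma}\mu_m}{\sum_m\pi_me^{-|x-\mu_m|/\sigma}} \tag{10}$$

*started from the centroids finds every mode.*

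*Proof.* For $x>0$ we have $K''-vK''''=\frac14e^{-x}\big((1-v)x+3v-1\big)$. This is nonnegative on $(0,\infty)$ exactly when $\frac13\le v\le1$. So (9) says that $\mathcal S\subset[\ell,\sqrt3\,\ell]$.

In (10), $f(x)-x$ has the sign of $p'(x)$. The map $f$ is continuous. It is also nondecreasing, because for $x<x'$ the ratio $e^{-|x'-\mu|/\sigma}/e^{-|x-\mu|/\sigma}$ is nondecreasing in $\mu$. So each orbit converges monotonically to the first stationary point in the uphill direction.

The density $p$ is $C^2$, piecewise analytic and nowhere locally constant. Each mode therefore lies in the closure of a maximal open interval $I$ on which $p''<0$. This interval is bounded, since $p$ is positive and vanishes at infinity. If $I$ contained no centroid, then as in the proof of theorem 4.2, $p''$ would be concave on $I$ and zero at its ends, which is impossible. So $I$ contains a centroid. As $p'$ is strictly decreasing on $I$, the orbit of that centroid converges to the given mode. □

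## 5 Applications

### 5.1 Multivalued regression

If $p(\mathbf x,\mathbf y)$ is a homoscedastic Gaussian mixture, so is $p(\mathbf y|\mathbf x)$, and its modes represent the branches of a multivalued mapping. The dimension in theorem 2.1 is then that of $\mathbf y$ alone. For a scalar output, the best branch found has at least $\sqrt3/2\approx87\%$ of the largest conditional density, whatever the input dimension and the number of components. For two outputs the figure is $75\%$. For a scalar output modelled with a product kernel whose factor in $y$ is Matérn of fixed width, corollary 4.4 guarantees that every branch is found.

### 5.2 Clustering

In mean-shift clustering, a missed mode is a cluster to which new points can be assigned although it contains no training point. Iteration (10) rules this out in 1D. In high dimension, theorem 2.1 shows that such an empty cluster can have a peak exponentially higher than every populated one.

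The upper bound of case 1 allows repeated centroids. By approximation, it therefore also holds for every bounded kernel that is a scale mixture of isotropic Gaussians, such as the Student-$t$, with a separate bandwidth for each point.

## 6 Conclusion

For isotropic Gaussian mixtures, a search from the centroids loses a factor of at most $(\sqrt{15}/4+o(1))(4/3)^{D/2}$ in height, and this is exact. For arbitrary covariances and $D\ge2$ there is no guarantee beyond the trivial one. In 1D, the symmetric kernels that never hide a peak are those satisfying the convexity condition (9). Two questions remain open: the exact isotropic constant in each fixed dimension, and the gaps of $D$ and $\sqrt{\log M}$ between our homoscedastic bounds.

## References

M. Á. Carreira-Perpiñán. Mode-finding for mixtures of Gaussian distributions. *IEEE Trans. on Pattern Anal. and Machine Intel.*, 22(11):1318–1323, 2000.

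M. Á. Carreira-Perpiñán and C. K. I. Williams. On the number of modes of a Gaussian mixture. Technical report, Feb. 2003a.

M. Á. Carreira-Perpiñán and C. K. I. Williams. An isotropic Gaussian mixture can have more modes than components. Technical Report EDI-INF-RR-0185, University of Edinburgh, Dec. 2003b.

P. Delsarte, J. M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 6:363–388, 1977.

X. Duan. Critical points of line restrictions of signed point-charge potentials. arXiv:2608.28376, 2026.

H. Edelsbrunner, B. T. Fasy, and G. Rote. Add isotropic Gaussian kernels at own risk: More and more resilient modes in higher dimensions. *Discrete and Computational Geometry*, 49:797–822, 2013.

M. Jenssen, F. Joos, and W. Perkins. On kissing numbers and spherical codes in high dimensions. *Advances in Mathematics*, 335:307–321, 2018.

G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. *Problems of Information Transmission*, 14(1):1–17, 1978.

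J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai. Finding an approximate mode of a kernel density estimate. In *Proc. European Symposium on Algorithms*, 2021. arXiv:1912.07673.

B. G. Lindsay. Moment matrices: Applications in mixtures. *Annals of Statistics*, 17(2):722–740, 1989.

X. Luo, C. Musco, and C. Widdershoven. Dimensionality reduction for general KDE mode finding. In *Proc. Int. Conf. Machine Learning*, 2023. arXiv:2305.18755.

F. G. Mehler. Ueber die Entwicklung einer Function von beliebig vielen Variablen nach Laplaceschen Functionen höherer Ordnung. *J. Reine Angew. Math.*, 66:161–176, 1866.

R. Okahara and K. Kobayashi. Three homoscedastic Gaussian components have at most four modes. arXiv:2610.15369, 2026.

G. Oliveira. Critical points of point charge potentials along lines. arXiv:2609.00336, 2026.

C. E. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell System Technical Journal*, 38(3):611–656, 1959.

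B. W. Silverman. Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society, B*, 43(1):97–99, 1981.

T. Ugaheri. On the general potential and capacity. *Japanese Journal of Mathematics*, 20:37–43, 1950.
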